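\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algorithmic}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\Kn}{\mathsf{K}_{n}}
\newcommand{\PDL}{\textsf{PDL}}
\newcommand{\Act}{\mathfrak{Act}}
\newcommand{\Prp}{\mathfrak{Prop}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\N}{\mathscr{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\poss}[1]{\langle #1\rangle}
\newcommand{\nec}[1]{[#1]}
\newcommand{\imp}{\rightarrow}
\newcommand{\sd}{\mathbin{\dot{-}}}
\newcommand{\tp}{\mathit{tp}}
\newcommand{\New}{\mathit{New}}
\newcommand{\Tgt}{\mathit{Tgt}}
\newcommand{\Sat}{\mathit{Sat}}
\newcommand{\sel}{\mathit{sel}}
\newcommand{\scan}{\mathit{scan}}
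\newcommand{\pull}{\mathit{pull}}
\newcommand{\Open}{\mathit{open}}

\begin{document}

\title{Minimal Change of Action Theories by Arbitrary\\ Modal Formulas Can Be Made Decidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Varzinczak defined revision and contraction of action theories through minimal modifications of the worlds and arrows of Kripke models. His operators handle three kinds of laws, and he left change by arbitrary formulas open. We solve this problem for multimodal logic $\Kn$ over finite signatures and standard Kripke models. If all minimal modifications are admitted, then reasoning after a single change is at least as hard as second-order logic. Our main result is that breaking ties among the minimal modifications restores decidability. We give one refinement of the closeness order, independent of the incoming formula, under which the consequences of any finite sequence of revisions, contractions and updates are decidable in triply exponential space. Every finite model can be changed by every satisfiable input, the Katsuno--Mendelzon update postulates hold on finite models, and admitting infinite models alters no consequence. Variants of the order give decidability for iterated fixed-domain change of $\mathcal{ALCO}$ ontologies, and for a single change in \PDL\ with iteration and converse. If the arrows of some actions are protected from change, no way of breaking ties gives decidability.
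\end{abstract}

\tableofcontents

\section{Introduction}\label{Introduction}

A delivery robot has learned how a parcel locker works. Among other things it believes that once a code has been scanned, the door can be pulled open:
\[
\nec\scan\poss\pull\Open .
\]
One morning the scan goes through and the door stays shut. The robot has to give up this belief, but it cannot tell which action is to blame. Scanning may have an outcome it had not foreseen, or pulling may have stopped working in a state it already knew. Later a technician announces that the locker has been mended, and the robot has to accept the formula again, once more without being told which action has changed.

In both episodes the information concerns the interplay of two actions. It is not a static law, an effect law or an executability law, and these are the inputs handled by the semantic approach to action theory change~\cite{HPV06,Var08,Var10}. Yet the principle behind that approach makes sense for any input: take each model of the theory and alter its worlds and arrows as little as possible with respect to set inclusion. Varzinczak~\cite[Section~10]{Var08} concludes by asking for a method of revision and contraction that works for every formula. He expects it to add and remove arrows and worlds, and to be useful for ontologies in description logics.

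There is a serious obstacle. Minimizing a change of arrows means minimizing a binary relation, and reasoning with minimized binary relations is undecidable even in very weak description logics~\cite{BLW09,DMOS25}. We confirm that the obstacle applies here (Theorem~\ref{AllMinimal}). The usual remedies restrict the formulas, weaken minimality, or confine the relation to named individuals.

We show that none of these concessions is needed. Minimal change requires that every outcome be a minimal modification. It does not require that every minimal modification be an outcome. For multimodal logic $\Kn$ over a finite signature, we attach to each model $\M$ a strict partial order $\lhd_{\M}$ on models. The order does not depend on the theory, the incoming formula or the query, and it has the following properties.
\begin{enumerate}
\item Every $\lhd_{\M}$-minimal change is minimal for Varzinczak's closeness relation. If $\M$ is finite and the input is satisfiable, such a change exists (Theorem~\ref{Refinement}).
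\item When the input is a law and worlds are valuations, as in~\cite{Var08}, the two orders have the same minimal changes (Theorem~\ref{Laws}).
\item The consequences of any finite sequence of expansions, updates, revisions and contractions by arbitrary formulas are decidable in triply exponential space. They are the same over finite and over arbitrary models (Theorem~\ref{Main}).
\item On finite models the operators satisfy the postulates of Katsuno and Mendelzon for update and for contraction (Section~\ref{Postulates}).
\end{enumerate}
The third item is the main theorem. The idea is to compare changes so that merging similar worlds never makes a better change available. Filtration, which fails for plain inclusion, then applies to a whole sequence of changes at once.

Section~\ref{Preliminaries} fixes the logical setting. Section~\ref{Semantics} gives the negative results and defines the new order. The algorithm is in Section~\ref{AlgorithmSection}, its correctness in Section~\ref{Correctness}, and the postulates in Section~\ref{Postulates}. Section~\ref{Extensions} treats ontologies and full \PDL. We then discuss related work and some limitations. The longer proofs are in the appendices.

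\section{Logical Preliminaries}\label{Preliminaries}

\subsection{Action Theories in Dynamic Logic}

A \emph{signature} consists of finite sets $\Act$ of actions and $\Prp$ of atoms. In decision problems it is part of the input. Until Section~\ref{Extensions} we work, as~\cite{Var08} does, in multimodal logic $\Kn$. \emph{Formulas} are given by
\[
\varPhi ::= p \mid \top \mid \neg\varPhi \mid \varPhi\wedge\varPhi \mid \poss a\varPhi ,
\]
with $\nec a$ and the other connectives as abbreviations. For Boolean $\varphi,\psi$, the formulas $\varphi$, $\varphi\imp\nec a\psi$ and $\varphi\imp\poss a\top$ are \emph{static}, \emph{effect} and \emph{executability laws}. A \emph{theory} is a finite set of formulas, and an \emph{action theory} is a finite set of laws.

Every world carries a valuation, which is the same in all models containing that world. There is an unlimited supply of worlds for each valuation.

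\begin{definition}[Model]
A \emph{model} is a pair $\M=\tuple{W,R}$, where $W$ is a nonempty set of worlds and $R\subseteq W\times\Act\times W$ is a set of \emph{arrows}. It is a \emph{valuation model} if distinct worlds have distinct valuations.
\end{definition}

Truth at a world is defined as usual. We write $\M'=\tuple{W',R'}$, $\M_i=\tuple{W_i,R_i}$, and so on. Varzinczak uses valuation models and remarks that his definitions carry over to standard ones. A finite signature has only finitely many valuation models up to isomorphism, so decidability is no issue for them. They are not adequate for nested formulas, however. If $p$ is the only atom, they all satisfy $\poss a(p\wedge\poss a\top)\imp\nec a(p\imp\poss a\top)$, which is not valid in $\Kn$. We therefore allow all models.

Revision makes a formula true everywhere, and contraction makes it false somewhere. To treat both together, we call \emph{sentence} any Boolean combination $\sigma$ of expressions $\A\varPhi$, where $\M\models\A\varPhi$ if $\varPhi$ is true at all worlds of $\M$. When a formula $\varPhi$ or a theory $\T$ is used as a sentence, it stands for $\A\varPhi$ or $\A\bigwedge\T$. Thus consequence is global. A class of models satisfies a sentence if all its members do. An action theory is \emph{modular} if its Boolean consequences follow from its static laws.

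\subsection{Types, Images and Pullbacks}

Let $\Gamma$ be a set of formulas closed under subformulas. The \emph{$\Gamma$-type} of a world in a model is the set of formulas of $\Gamma$ true at it.

Let $\Sigma_k$ be the finite set of formulas with at most $k$ occurrences of $\neg$, $\wedge$ and diamonds. The $\Sigma_k$-type of $x$ is its \emph{$k$-type}, written $\tp_k(x)$. It is convenient to add a last level $\omega$, with $\tp_\omega(x)=x$. For a set $Q$ of arrows of a model and $k\leq\omega$, put
\[
[Q]_k=\{(x,a,\tp_k(y)) : (x,a,y)\in Q\},
\]
with types computed in that model. The $0$-type of a world amounts to its valuation. For finite $k$, the $(k+1)$-type of $x$ in $\tuple{W,R}$ is determined by its $k$-type and the triples of $[R]_k$ that start with $x$.

All maps between worlds are assumed to preserve valuations. A map $f$ acts on arrows by $f(x,a,y)=(f(x),a,f(y))$. The \emph{image} of $\M$ is $f(\M)=\tuple{f(W),f(R)}$. If $\N=\tuple{V,S}$ is a model and $V$ is contained in the range of $f$, the \emph{pullback} of $\N$ is $f^{-1}(\N)=\tuple{f^{-1}(V),f^{-1}(S)}$.

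\begin{lemma}\label{Transfer}
Let $\Gamma$ be closed under subformulas.
\begin{enumerate}
\item[(a)] Let $\M$ and $\M'$ have the same worlds. Suppose that for all $x$ and $a$, the $a$-successors of $x$ in $\M$ and those in $\M'$ realize the same $\Gamma$-types, computed in $\M$. Then every world has the same $\Gamma$-type in both models.
\item[(b)] If $f$ identifies only worlds of $\M$ with equal $\Gamma$-types, then $x$ in $\M$ and $f(x)$ in $f(\M)$ have the same $\Gamma$-type.
\item[(c)] The same formulas are true at $x$ in $f^{-1}(\N)$ and at $f(x)$ in $\N$.
\end{enumerate}
In each case the two models agree on all sentences built from the formulas concerned.
\end{lemma}

\begin{proof}
By induction on formulas, where only $\poss a\varPsi$ needs attention. In (a) that case follows from the hypothesis. In (b), a witness $y$ for $x$ gives the witness $f(y)$ for $f(x)$. Conversely, a witness for $f(x)$ comes from an arrow $(x',a,y)$ with $f(x')=f(x)$, so $\poss a\varPsi$ holds at $x'$ and hence at $x$. In (c), $f$ maps the $a$-successors of $x$ onto those of $f(x)$.
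\end{proof}

\subsection{Closeness between Models}

We write $\sd$ for symmetric difference. The following is the closeness relation of~\cite[Section~2.4]{Var08}, read as a strict order.

\begin{definition}[Minimal Change]
$\M'\prec_{\M}\M''$ if and only if
\begin{itemize}
\item $W\sd W'\subsetneq W\sd W''$, or
\item $W'=W''$ and $R\sd R'\subsetneq R\sd R''$.
\end{itemize}
A \emph{minimal $\sigma$-change} of $\M$ is a $\prec_{\M}$-minimal model of $\sigma$.
\end{definition}

In a change from $\M$ to $\M'$, the arrows in $R\cap R'$ are \emph{kept}, those in $R\setminus R'$ are \emph{deleted}, and those in $R'\setminus R$ are \emph{added}.

\section{Semantics of General Change}\label{Semantics}

\subsection{Changing Classes of Models}

A \emph{selection} assigns to each model $\M$ and sentence $\sigma$ a class $\sel(\M,\sigma)$ of minimal $\sigma$-changes of $\M$.

\begin{definition}[Change Operators]\label{Operators}
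Given a selection, the \emph{expansion}, \emph{update}, \emph{revision} and \emph{contraction} of a class $\C$ of models by $\sigma$ are, respectively,
\begin{align*}
\C+\sigma&=\{\M\in\C:\M\models\sigma\},\\
\C\diamond\sigma&=\textstyle\bigcup_{\M\in\C}\sel(\M,\sigma),\\
\C\star\sigma&=\begin{cases}\C+\sigma&\text{if this class is nonempty,}\\ \C\diamond\sigma&\text{otherwise,}\end{cases}\\
\C-\sigma&=\begin{cases}\C\cup(\C\diamond\neg\sigma)&\text{if }\C\models\sigma,\\ \C&\text{otherwise.}\end{cases}
\end{align*}
\end{definition}

Revision follows the scheme of~\cite[Section~7.4]{Var08}, whose propositional form is due to Borgida~\cite{Bor85}. Contraction in~\cite{Var08} offers a family of alternatives $\C\cup\{\M'\}$. We take their union, whose consequences are those shared by all alternatives.

\begin{definition}[Evolution Problem]
The input is a theory $\T$, a finite sequence of the above operations with their sentences, and a sentence $\tau$. The question is whether $\tau$ holds in the class obtained by applying the operations, in order, to the models of $\T$.
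\end{definition}

\subsection{Two Negative Results}

The obvious selection takes all minimal changes. It cannot be implemented.

\begin{theorem}\label{AllMinimal}
Suppose all minimal changes are selected. Then validity in full second-order logic is many-one reducible to the evolution problem. If only finite models are considered, the problem is still undecidable. Both claims hold already for a modular action theory, a single contraction by a formula, and a law as query. They also hold with revision in place of contraction.
\end{theorem}

Nor is it automatic that a smaller selection helps. Suppose some actions are declared \emph{protected}. Call $\M'$ \emph{admissible} for $\M$ if its arrows for protected actions are exactly those of $\M$ whose endpoints lie in $W'$.

\begin{theorem}\label{Protected}
Suppose two actions are protected and minimality is taken among admissible models. Then the conclusions of Theorem~\ref{AllMinimal} hold for every selection that picks at least one minimal change whenever one exists.
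\end{theorem}

\begin{proof}[Proof of both theorems]
See Appendix~\ref{ProofNegative}.
\end{proof}

From now on no action is protected, as in~\cite{Var08}.

\subsection{Preferred Changes}

We break ties by three rules. First, keep as many old arrows as possible. Second, give the worlds as few new kinds of successors as possible, looking at coarse distinctions before fine ones. Third, once the valuations of the new successors are settled, use as few different targets as possible.

Fix $\M$. For a model $\M'$ and $k\leq\omega$, with types computed in $\M'$, let
\begin{align*}
\New_k(\M')&=[R']_k\setminus[R\cap R']_k,\\
\Tgt_k(\M')&=\{t:(x,a,t)\in\New_k(\M')\text{ for some }x,a\}.
\end{align*}
So $(x,a,t)\in\New_k(\M')$ says that $x$ has an $a$-successor of $k$-type $t$, but none through a kept arrow. In particular $\New_\omega(\M')$ is the set of added arrows, and $\Tgt_\omega(\M')$ is the set of their targets.

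\begin{definition}[Preferred Change]\label{Preferred}
The \emph{profile} of $\M'$ relative to $\M$ is the sequence
\[
W\sd W',\ \ R\setminus R',\ \ \New_0,\ \ \Tgt_1,\ \New_1,\ \ \Tgt_2,\ \New_2,\ \ \ldots,\ \ \Tgt_\omega,\ \New_\omega ,
\]
evaluated at $\M'$. We put $\M'\lhd_{\M}\M''$ if the two profiles differ and, at the first position where they do, the entry of $\M'$ is a proper subset of that of $\M''$. A \emph{preferred $\sigma$-change} of $\M$ is a $\lhd_{\M}$-minimal model of $\sigma$.
\end{definition}

The entries $\Tgt_k$ and $\New_k$ are said to be of \emph{level} $k$. Since the positions are well ordered, $\lhd_{\M}$ is a strict partial order. We write $\unlhd_{\M}$ for its reflexive closure. The first, second and last entries of the profile determine $\M'$. All entries of the profile of $\M$ itself are empty, so $\M$ is the least model. The definition involves no enumeration of worlds, atoms or actions.

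For an example, let $\Open$ be the only atom. Let $\M$ have worlds $x,y$ where it is false, a world $z$ where it is true, and the single arrow $(x,\scan,y)$. There are two minimal ways of making $\nec\scan\poss\pull\Open$ true everywhere: delete that arrow, or add $(y,\pull,z)$. Only the second is preferred. Now enlarge $\M$ by copies $y',z'$ of $y,z$ and the arrow $(x,\scan,y')$. Adding $(y,\pull,z)$ and $(y',\pull,z')$ is a minimal change. It is not preferred, because sending both arrows to $z$ gives the same entries at all finite levels and a smaller $\Tgt_\omega$.

\begin{lemma}\label{SameTypes}
Let $\M'$ and $\M''$ have the same worlds and the same kept arrows, and let $k\leq\omega$. If $\New_j(\M')=\New_j(\M'')$ for all $j<k$, then every world has the same $k$-type in both models.
\end{lemma}

\begin{proof}
This is trivial for $k=0$ and $k=\omega$. We proceed by induction on finite $k$. Let $K$ be the set of kept arrows. If the $j$-types agree, then $[K]_j$ is the same in both models. If $\New_j$ agrees too, then $[R']_j=[K]_j\cup\New_j=[R'']_j$, and so the $(j+1)$-types agree.
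\end{proof}

\begin{theorem}\label{Refinement}\leavevmode
\begin{enumerate}
\item[(a)] If $\M'\prec_{\M}\M''$, then $\M'\lhd_{\M}\M''$. Hence preferred changes are minimal.
\item[(b)] Let $\M$ be finite. Then its minimal $\sigma$-changes are finite, and for every model $\M''$ of $\sigma$ there is a preferred $\sigma$-change $\M'\unlhd_{\M}\M''$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The claim is clear if one of the first two entries differs. Otherwise the two models have the same worlds and kept arrows, and $R'\subsetneq R''$. Let the first difference be at level $k$. By Lemma~\ref{SameTypes} the $k$-types agree. Hence $\New_k(\M')\subseteq\New_k(\M'')$, and likewise for $\Tgt_k$.

(b) Suppose $\M''$ is infinite. Let $f$ identify those of its worlds that agree on all atoms and on all subformulas occurring in $\sigma$. Choose a finite $V\subseteq W''$ that contains $W\cap W''$ and meets every class of $f$. By Lemma~\ref{Transfer}, pulling $f(\M'')$ back along the restriction of $f$ to $V$ gives a model of $\sigma$ on $V$. As $W\sd V\subsetneq W\sd W''$, this model lies below $\M''$ in both orders. This proves the first claim and reduces the second to finite $\M''$. Only finitely many models lie $\lhd_{\M}$-below a finite $\M''$, since their worlds belong to $W\cup W''$. The second claim follows.
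\end{proof}

From here on, the operators of Definition~\ref{Operators} use the selection of all preferred changes.

\subsection{The Case of Laws}

For the inputs and models considered in~\cite{Var08}, our rules discard nothing.

\begin{theorem}\label{Laws}
Let $\sigma$ be $\A\varPhi$ or $\neg\A\varPhi$ for a law $\varPhi$, and let $\M'$ be a minimal $\sigma$-change of $\M$. If $\M'$ is a valuation model, or if $\sigma$ is preserved under removing arrows, then $\M'$ is preferred.
\end{theorem}

\begin{proof}
Each of the six forms of $\sigma$ is preserved under removing arrows or under adding arrows. Suppose $\M''\models\sigma$ and $\M''\lhd_{\M}\M'$. Minimality gives $W''=W'$, and so $R\cap R'\subseteq R\cap R''$.

If $\sigma$ is preserved under removal, then $\tuple{W',R\cap R''}\models\sigma$, and minimality gives $R'=R\cap R''$. So the second entries of the profiles agree, and all later entries for $\M'$ are empty. This contradicts $\M''\lhd_{\M}\M'$.

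Otherwise $\sigma$ is preserved under addition and $\M'$ is a valuation model. By minimality $\M'$ keeps every arrow of $R$ between worlds of $W'$, so again the second entries agree. Hence $\New_0(\M'')\subseteq\New_0(\M')$. Since $0$-types identify the worlds of $W'$, we get $R''\subseteq R'$. Then $\M''\prec_{\M}\M'$, a contradiction.
\end{proof}

\section{An Algorithm for Iterated Change}\label{AlgorithmSection}

The algorithm represents a class of models by recording how its members arise.

\begin{definition}[Script]
A \emph{script} is a sequence of sentences $h=(\rho_0;\sigma_1,\rho_1;\ldots;\sigma_n,\rho_n)$. A \emph{run} of $h$ is a sequence of models $\M_0,\ldots,\M_n$ such that $\M_i\models\rho_i$ for all $i$, and $\M_i$ is a preferred $\sigma_i$-change of $\M_{i-1}$ for $i\geq1$. The last model of a run is an \emph{outcome} of $h$.
\end{definition}

Let $h+\sigma$ be $h$ with $\rho_n$ replaced by $\rho_n\wedge\sigma$. Let $h\diamond\sigma$ be $h$ followed by the pair $\sigma,\A\top$. Both operations extend elementwise to finite sets $H$ of scripts. We write $\Sat(H)$ if some script in $H$ has a run. Algorithm~\ref{Evolution} reduces the evolution problem to this test.

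\begin{algorithm}
\caption{Consequence after a sequence of changes}\label{Evolution}
\begin{algorithmic}[1]
\REQUIRE a theory $\T$, a sequence of operations, a sentence $\tau$
\STATE $H\gets\{(\A\bigwedge\T)\}$
\FOR{each operation in turn, with its sentence $\sigma$}
  \IF{it is an expansion, or it is a revision and $\Sat(H+\sigma)$}
    \STATE $H\gets H+\sigma$
  \ELSIF{it is an update or a revision}
    \STATE $H\gets H\diamond\sigma$
  \ELSIF{it is a contraction and not $\Sat(H+\neg\sigma)$}
    \STATE $H\gets H\cup(H\diamond\neg\sigma)$
  \ENDIF
\ENDFOR
\RETURN not $\Sat(H+\neg\tau)$
\end{algorithmic}
\end{algorithm}

The test is carried out by a bounded search. Given $h$, let $d$ be the least number such that all formulas occurring in $\sigma_1,\ldots,\sigma_n$ belong to $\Sigma_{d+1}$. Let $\Gamma$ consist of $\Sigma_{d+1}$ and the subformulas occurring in $\rho_0,\ldots,\rho_n$. Put
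\[
c=|\Gamma|+2\,|\Act|\,2^{|\Sigma_d|},\qquad B(h)=2^{|\Prp|+(n+1)(c+1)} .
\]
The search looks for a run with at most $B(h)$ worlds altogether. We show next that candidate runs can be checked and that the bound suffices.

\section{Correctness of the Algorithm}\label{Correctness}

In the first two subsections we fix a sentence $\sigma$ and a number $d$ such that all formulas occurring in $\sigma$ belong to $\Sigma_{d+1}$.

\subsection{Lean Changes}

A profile is infinite, but its part above level $d$ imposes only a simple condition.

\begin{definition}[Lean Change]
The \emph{$d$-profile} is the initial part of the profile ending with $\New_d$. Relative to $\M$, a model $\M'$ of $\sigma$ is \emph{$d$-minimal} if no model of $\sigma$ has a smaller $d$-profile, compared as in Definition~\ref{Preferred}. It is \emph{lean} if
\begin{enumerate}
\item[(L1)] $(x,a,\tp_d(y))\in\New_d(\M')$ for every added arrow $(x,a,y)$, and
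\item[(L2)] distinct targets of added arrows have distinct $d$-types.
\end{enumerate}
\end{definition}

\begin{lemma}\label{Lean}
A model of $\sigma$ is a preferred $\sigma$-change of $\M$ if and only if it is $d$-minimal and lean.
\end{lemma}

\begin{proof}
See Appendix~\ref{ProofLean}.
\end{proof}

For finite $\M$ and $\M'$ this is an effective test, because a model with a smaller $d$-profile than $\M'$ has all its worlds in $W\cup W'$.

\subsection{Merging Worlds}

The next lemma is the heart of the argument.

\begin{lemma}\label{Merging}
Let $\M'$ be a preferred $\sigma$-change of $\M$, and let $K=R\cap R'$. Let $f$ be a map with domain $W\cup W'$ such that, whenever $f(x)=f(x')$:
\begin{enumerate}
\item[(F1)] $x\in W$ if and only if $x'\in W$, and likewise for $W'$;
\item[(F2)] if $x,x'\in W'$, then they have the same $(d+1)$-type in $\M'$, and for $Q\in\{R',K\}$ and all $a,t$ we have, in $\M'$,
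\[
(x,a,t)\in[Q]_d\iff(x',a,t)\in[Q]_d .
\]
\end{enumerate}
Then $f(\M')$ is a preferred $\sigma$-change of $f(\M)$.
\end{lemma}

\begin{proof}
See Appendix~\ref{ProofMerging}.
\end{proof}

The proof pulls a better change of $f(\M)$ back to a change of $\M$. The pullback may contain many arrows that $\M'$ lacks, so plain inclusion could not compare the two. The profile can, because it looks first at deleted arrows and then only at types of successors.

\subsection{Decidability}

\begin{theorem}\label{SmallRuns}
If a script $h$ has a run, then it has one with at most $B(h)$ worlds altogether.
\end{theorem}

\begin{proof}
Let $\M_0,\ldots,\M_n$ be a run, and let $d$, $\Gamma$ and $c$ be as in Section~\ref{AlgorithmSection}. To each world $x$ of $\bigcup_iW_i$ attach its valuation and, for each $i$, either the information that $x\notin W_i$ or the following data computed in $\M_i$:
\begin{itemize}
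\item the $\Gamma$-type of $x$;
\item if $i\geq1$, the sets $\{(a,t):(x,a,t)\in[Q]_d\}$ for $Q=R_i$ and $Q=R_{i-1}\cap R_i$.
\end{itemize}
There are at most $2^{|\Prp|}(1+2^c)^{n+1}\leq B(h)$ possible records. Let $f$ send each world to a fixed representative with the same record. By Lemma~\ref{Transfer}(b), $f(\M_i)\models\rho_i$. By Lemma~\ref{Merging}, applied to the restriction of $f$ to $W_{i-1}\cup W_i$, the model $f(\M_i)$ is a preferred $\sigma_i$-change of $f(\M_{i-1})$.
\end{proof}

\begin{theorem}[Main Theorem]\label{Main}
For preferred changes in $\Kn$, the evolution problem is decidable in triply exponential space. Its answer is the same whether one starts from all models of $\T$ or from the finite ones.
\end{theorem}

\begin{proof}
If $\C$ is the class of outcomes of the scripts in $H$, then $H+\sigma$ and $H\diamond\sigma$ have the outcomes $\C+\sigma$ and $\C\diamond\sigma$. By induction, $H$ always represents the current class in Algorithm~\ref{Evolution}, so the answer is correct. By Theorem~\ref{SmallRuns} and Lemma~\ref{Lean}, the bounded search decides $\Sat$.

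By Theorem~\ref{Refinement}, starting from finite models amounts to admitting only runs of finite models. By Theorem~\ref{SmallRuns} this changes the result of no test.

There are at most exponentially many scripts, each of polynomial length. A formula of $\Sigma_k$ has at most $2k+1$ symbols in prefix notation, so $|\Sigma_k|\leq(|\Prp|+|\Act|+3)^{2k+2}$. Thus $c$ is at most doubly and $B(h)$ at most triply exponential in the input. Candidate runs and their competitors can be enumerated and checked in space polynomial in $B(h)$ and the input.
\end{proof}

If the signature is fixed and the formulas in the operations have bounded length, $B(h)$ is singly exponential in the input, however many operations there are.

The algorithm also yields an explicit action theory.

\begin{corollary}\label{Output}
From a theory and a finite sequence of operations one can compute a modular action theory that entails exactly those laws that hold in the resulting class.
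\end{corollary}

\begin{proof}
Write valuations as conjunctions of literals. Every law is equivalent to a finite set of laws of the forms $\neg v$, $v\imp\nec a\neg v'$ and $v\imp\poss a\top$. Let $\T'$ consist of those laws of these forms that hold in the resulting class. It is computable by Theorem~\ref{Main}. It holds in the class and entails every law that does. A Boolean consequence of $\T'$ holds in the class, so it follows from the laws $\neg v$ in $\T'$.
\end{proof}

\section{Assessment of Postulates for Change}\label{Postulates}

In this section $\C,\C_1,\C_2$ are classes of finite models. By Theorem~\ref{Main}, this restriction does not affect the consequences of a changed theory. We begin with the update postulates of Katsuno and Mendelzon~\cite{KM92}, in semantic form.

\begin{theorem}\label{Update}
For all sentences $\sigma$ and $\rho$:
\begin{enumerate}
\item[(U1)] $\C\diamond\sigma\models\sigma$.
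\item[(U2)] If $\C\models\sigma$, then $\C\diamond\sigma=\C$.
\item[(U3)] If $\C\neq\emptyset$ and $\sigma$ is satisfiable, then $\C\diamond\sigma\neq\emptyset$.
\item[(U4)] If $\sigma$ and $\rho$ are equivalent, then $\C\diamond\sigma=\C\diamond\rho$.
\item[(U5)] $(\C\diamond\sigma)+\rho\subseteq\C\diamond(\sigma\wedge\rho)$.
\item[(U6)] If $\C\diamond\sigma\models\rho$ and $\C\diamond\rho\models\sigma$, then $\C\diamond\sigma=\C\diamond\rho$.
\item[(U7)] If $\C$ is a singleton, then $(\C\diamond\sigma)\cap(\C\diamond\rho)\subseteq\C\diamond(\sigma\vee\rho)$.
\item[(U8)] $(\C_1\cup\C_2)\diamond\sigma=(\C_1\diamond\sigma)\cup(\C_2\diamond\sigma)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We follow the standard argument. (U1), (U4) and (U8) hold by definition. (U2) holds because $\M$ is least in $\lhd_{\M}$, and (U3) is Theorem~\ref{Refinement}(b). A minimal element of a class is minimal in every subclass containing it, which gives (U5). An element minimal in two classes is minimal in their union, which gives (U7). For (U6), let $\M'$ be a preferred $\sigma$-change of $\M\in\C$. It satisfies $\rho$, so there is a preferred $\rho$-change $\M''\unlhd_{\M}\M'$. As $\M''\models\sigma$, we get $\M''=\M'$. The other inclusion is symmetric.
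\end{proof}

The names in the next statement are those of~\cite[Section~6]{Var08}.

\begin{theorem}\label{Contraction}
Contraction satisfies:
\begin{description}
\item[Monotonicity:] $\C\subseteq\C-\sigma$.
\item[Preservation:] If $\C\not\models\sigma$, then $\C-\sigma=\C$.
\item[Success:] If $\C\neq\emptyset$ and $\sigma$ is not valid, then $\C-\sigma\not\models\sigma$.
\item[Equivalences:] If $\sigma$ and $\rho$ are equivalent, then $\C-\sigma=\C-\rho$.
\item[Recovery:] $(\C-\sigma)+\sigma\subseteq\C$.
\item[Disjunctive rule:] If both $\C_1$ and $\C_2$ satisfy $\sigma$, then
\[
(\C_1\cup\C_2)-\sigma=(\C_1-\sigma)\cup(\C_2-\sigma).
\]
\end{description}
\end{theorem}

\begin{proof}
The first two hold by definition. The others follow from (U3), (U4), (U1) and (U8), respectively, applied to $\neg\sigma$.
\end{proof}

No modularity assumption is used. In particular, contracting a conjunction does not depend on the order of the conjuncts, as requested in~\cite[Section~10]{Var08}. By (U1) and (U3), revising a nonempty class by a satisfiable sentence gives a nonempty class that satisfies it.

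\section{Ontologies and Full Dynamic Logic}\label{Extensions}

\subsection{Changing Ontologies}

A theory of $\Kn$ is a TBox of the description logic $\mathcal{ALC}$. The logic $\mathcal{ALCO}$ also has \emph{individuals}, which we treat as atoms true at exactly one world. Sentences then express all Boolean combinations of concept inclusions, concept assertions and role assertions.

For ontologies it is customary to fix the domain and the individuals, and to let both concept and role memberships change. Winslett's order~\cite{Win88} compares two changes by inclusion of their sets of altered memberships. We adapt Definition~\ref{Preferred} by making the valuation part of the model and replacing the first entry of the profile by
\[
\{(x,p): p\text{ has different truth values at }x\text{ in }\M\text{ and }\M'\}.
\]

\begin{theorem}\label{Ontologies}
In this setting every preferred change is minimal in Winslett's order. A finite interpretation has a preferred $\sigma$-change whenever $\sigma$ has a model with the same domain and individuals. The evolution problem for $\mathcal{ALCO}$ is decidable in triply exponential space.
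\end{theorem}

\begin{proof}
Two changes with the same first entry have the same worlds and valuations. Lemmas~\ref{SameTypes} and~\ref{Lean} use nothing else about that entry. A change that is smaller in Winslett's order has a smaller first entry, or the same first entry and a smaller set of altered arrows. So the proof of Theorem~\ref{Refinement}(a) gives the first claim. The second holds because a finite domain has finitely many interpretations.

In Lemma~\ref{Merging}, replace (F1) by the condition that identified worlds have the same valuation in $\M$ and the same valuation in $\M'$. Images inherit these valuations, and a pullback gives $x$ the valuation of $f(x)$. A world named by an individual is identified with no other, so images and pullbacks interpret individuals correctly. In Step~4 of Appendix~\ref{ProofMerging}, the first entries for $\M'$ and $\M''$ are again the preimages of those for $\N'$ and $\N''$. The rest of that proof is unchanged. The records in Theorem~\ref{SmallRuns} contain all the valuations of a world, since $\Prp\subseteq\Gamma$. Hence the bound $B(h)$ and the algorithm remain valid.
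\end{proof}

\subsection{Iteration and Converse}

We return to worlds with fixed valuations, and allow diamonds $\poss\pi$ for all programs
\[
\pi ::= a\mid a^{-}\mid\pi;\pi\mid\pi\cup\pi\mid\pi^{*}\mid\varPhi? .
\]
We use two standard facts~\cite{FL79,HKT00}. Lemma~\ref{Transfer}(b) holds when $\Gamma$ is the Fischer--Ladner closure of a finite set of formulas, which is finite and computable. Lemma~\ref{Transfer}(c) holds because the graph of $f$ is a bisimulation for the actions and their converses.

List the formulas of the form $\poss\pi\varPsi$ effectively as $\delta_1,\delta_2,\ldots$, by nondecreasing length. Let $\|\delta_i\|$ be the set of worlds of $\M'$ where $\delta_i$ is true. We now define preferred changes by the profile
\[
W\sd W',\ \ R\setminus R',\ \ \|\delta_1\|,\ \|\delta_2\|,\ \ldots,\ \ R'\setminus R .
\]

\begin{theorem}\label{FullPDL}
With this profile, Theorems~\ref{Refinement}, \ref{Update} and~\ref{Contraction} hold for \PDL\ with converse, and the evolution problem with a single operation is decidable.
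\end{theorem}

\begin{proof}
Suppose $\M'$ and $\M''$ have the same worlds and kept arrows, and $R'\subsetneq R''$. If $\|\delta_i\|$ is the first entry to differ, then all proper subformulas of $\delta_i$, including its tests, are true at the same worlds in both models. So $\|\delta_i\|$ is smaller in $\M'$. If no such entry differs, the last entry decides in favour of $\M'$. This gives Theorem~\ref{Refinement}(a). Part~(b) is proved as before, using the Fischer--Ladner closure. The postulates follow.

For one operation, Algorithm~\ref{Evolution} tests only scripts with $n\leq1$. As $(\rho_0)$ can be padded with $\A\top$, it is enough to consider $h=(\rho_0;\sigma,\rho_1)$. Choose $k$ so that all diamond subformulas in $h$ are among $\delta_1,\ldots,\delta_k$, and let $\Gamma$ be the closure of these $k$ formulas. Call the \emph{$k$-profile} the initial part ending with $\|\delta_k\|$. We claim that $h$ has a run if and only if there are models $\N\models\rho_0$ and $\N'\models\sigma\wedge\rho_1$ such that
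\begin{itemize}
\item they have at most $2^{|\Prp|}(1+2^{|\Gamma|})^2$ worlds altogether, and
\item relative to $\N$, no model of $\sigma$ has a smaller $k$-profile than $\N'$.
\end{itemize}
This condition is decidable.

Given such models, take a preferred $\sigma$-change $\N''\unlhd_{\N}\N'$. It has the same $k$-profile as $\N'$, so it satisfies $\rho_1$. Thus $\N,\N''$ is a run.

Conversely, let $\M,\M'$ be a run. Let $f$ identify worlds that have the same valuation, belong to the same models of the run, and have the same $\Gamma$-types there. Put $\N=f(\M)$ and $\N'=f(\M')$. These satisfy the required sentences and the bound. Suppose a model $\N''$ of $\sigma$ has a smaller $k$-profile than $\N'$, and let $\M''=f^{-1}(\N'')$. The proofs of~\eqref{Reflect} and of Step~4(i),(ii) in Appendix~\ref{ProofMerging} use only (F1), $\N'\models\sigma$ and pullbacks. They show that equality or proper inclusion in the first two entries passes from $\N'',\N'$ to $\M'',\M'$. For $i\leq k$, the sets $\|\delta_i\|$ in $\M'$ and $\M''$ are the preimages of those in $\N'$ and $\N''$. Hence $\M''\lhd_{\M}\M'$, a contradiction.
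\end{proof}

\section{Related Work}\label{RelatedWork}

Herzig, Perrussel and Varzinczak~\cite{HPV06} introduced contraction of laws in dynamic logic. Varzinczak~\cite{Var08,Var10} added the closeness relation, the postulates and a semantics for revision. We take from him the closeness relation and the overall form of the operators. We do not adopt the side conditions that he attaches to each kind of law, notably the restriction of new arrows to relevant target worlds. Eiter et al.~\cite{EEFS10} update descriptions in an action language, and measure change by the statements that are retained.

Changing each model by an inclusion-minimal amount goes back to Winslett~\cite{Win88}. In description logics, Liu et al.~\cite{LLMW11} treat updates by ground facts, and Zheleznyakov et al.~\cite{ZKNC20} study change in DL-Lite. Zhang and Ding~\cite{ZD08} change one given finite Kripke model by a temporal formula, whereas we quantify over all models of a theory. Guimar\~aes, Ozaki and Ribeiro~\cite{GOR23} ask for a closest finitely axiomatizable class of models, and show that in $\mathcal{ALC}$ there may be none. Computable AGM contractions for linear temporal logic are constructed in~\cite{KR24,GKR26} from preferences recognized by automata.

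The closest technical work is on circumscription. Bonatti, Lutz and Wolter~\cite{BLW09} prove decidability when only unary predicates are minimized or fixed. They filtrate a minimal model and transport a supposed smaller model back to the original domain. Lemma~\ref{Merging} and Theorem~\ref{FullPDL} use this idea. What is new here is an order that guarantees minimality for the \emph{binary} relations and still admits the argument, together with leanness, which makes it work along a sequence of changes. Lexicographic comparison comes from prioritized circumscription~\cite{Lif85}. Giving priority to keeping old facts is familiar from database repair~\cite{CLR03}.

Bonatti, Lutz and Wolter also prove undecidability with minimized roles, and hardness for monadic second-order logic with a fixed role. Our negative results are of the same kind, and use the saturation technique of Eiter and Gottlob~\cite{EG95}. Di Stefano et al.~\cite{DMOS25} show that reasoning over all minimal models is undecidable already in $\mathcal{EL}$, and regain decidability for acyclic TBoxes. Pointwise circumscription~\cite{DOS23} weakens minimality to a local test. Grounded circumscription~\cite{SKH11} confines minimized predicates to named individuals.

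Theorem~\ref{Ontologies} offers another route. Apply it to the interpretations in which all concept names and roles are empty. It selects, for any $\mathcal{ALCO}$ knowledge base, a class of fully minimal models with decidable consequence. This class has a member on every finite domain on which the knowledge base has a model.

\section{Comments}\label{Comments}

\subsection{The Form of the Result}

Corollary~\ref{Output} captures the laws that hold after a change. In general no finite set of formulas captures all the formulas that hold, which is why the algorithm keeps scripts.

To see this, take one atom $p$ and one action $a$, and contract $\poss a\top$ from $\{\poss a\top\}$. By Theorem~\ref{Laws}, the result consists of all models with at most one world without successors. So for each $k\geq1$ it satisfies
\[
\neg\bigl(\poss a^{k}(p\wedge\nec a\bot)\wedge\poss a^{k}(\neg p\wedge\nec a\bot)\bigr).
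\]
This formula fails in a tree with two branches of length $k$ whose leaves disagree on $p$. Yet that tree satisfies every consequence of modal depth at most $k$. Each world other than the root generates a model in the class. The root cannot be distinguished, at that depth, from the root of the model with loops added at both leaves.

\subsection{The Price of Breaking Ties}

A smaller selection supports more conclusions. In the locker example, revision repairs the door rather than forbid scanning, although both changes are minimal. Theorem~\ref{AllMinimal} shows that a decidable operator must make some such commitment. We do not claim that ours is the best one for every application. Nor do we claim the full set of AGM postulates~\cite{AGM85} for revision: as in~\cite{Var08}, our operators rest on partial orders attached to individual models.

\section{Concluding Remarks}\label{Conclusion}

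Theories in $\Kn$ can be revised and contracted by arbitrary formulas, any finite number of times, using only minimal modifications of their models and with decidable consequences. Two features of the construction are essential. It selects among the minimal changes (Theorem~\ref{AllMinimal}), and it protects no action from change (Theorem~\ref{Protected}).

Several questions remain open. We have no lower bound matching Theorem~\ref{Main}, and other refinements of the closeness order may be cheaper. For programs with iteration or converse we have decided only a single change. Finally, our pullbacks do not preserve the number of successors, so deterministic actions and number restrictions need a different argument.

\appendix

\section{Proof of Theorems~\ref{AllMinimal} and~\ref{Protected}}\label{ProofNegative}

Let $\delta,\gamma$ be formulas with a single action $b$. A frame \emph{validates} a formula if the formula is true at all its points under all valuations. A \emph{counterframe} for $(\delta,\gamma)$ is a frame that validates $\delta$ but not $\gamma$. We use two published results.
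\begin{itemize}
\item Second-order validity is many-one reducible to the problem whether $(\delta,\gamma)$ has no counterframe (Thomason~\cite{Tho75}).
\item It is undecidable whether $(\delta,\gamma)$ has a finite counterframe (Chagrov; see the discussion of semantical consequence in~\cite{ZWC01}).
\end{itemize}

Let $q_1,\ldots,q_n$ be the atoms of $\delta$, renamed so as not to occur in $\gamma$. Take new atoms $q_0,r,o$ and new actions $u,g,s,m,m_0,\ldots,m_n$. Let $\alpha$ be the result of substituting $\poss{m_i}\top$ for $q_i$, for $0\leq i\leq n$, in
\[
\poss u\neg\gamma\ \wedge\ \nec u\delta\ \wedge\ (\nec uq_0\imp\nec u\nec bq_0).
\]
Define
\begin{align*}
\theta&=r\wedge\neg o\wedge\poss s\top\wedge\Bigl(\alpha\imp\bigl(\poss m\top\wedge\nec u\textstyle\bigwedge_{i=0}^{n}\poss{m_i}\top\bigr)\Bigr),\\
\T&=\{\neg o\}\cup\{\top\imp\nec a\bot: a\in\{g,s,m,m_0,\ldots,m_n\}\}.
\end{align*}
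The theory $\T$ is modular, since any single $\neg o$-world without arrows is a model of it. We consider two tasks: contracting $\neg\theta$ from $\T$, and revising $\T$ by
\[
\varPhi=\poss go\wedge(o\imp\poss g\theta).
\]
The query is the law $\top\imp\nec m\bot$. For Theorem~\ref{Protected}, the protected actions are $u$ and $b$.

The theory $\T$ entails $\neg\theta$ and the query, and is inconsistent with $\varPhi$. So in both tasks the query fails exactly when some selected change of a model of $\T$ has an $m$-arrow. We show that this happens if and only if there is a counterframe. Both directions preserve finiteness, so both theorems follow.

\paragraph{An observation on revision.}
Let $\M\models\T$, let $z$ be an $o$-world, and let $w$ be an $(r\wedge\neg o)$-world. Then $W\cup\{z,w\}$ carries an admissible model of $\varPhi$. Keep $R$, add loops for $s,m,m_0,\ldots,m_n$ everywhere, and add $g$-arrows from every world to $z$ and from $z$ to $w$. Every model of $\varPhi$ contains such worlds $z$ and $w$. Hence the worlds of a minimal change have the form $W\cup\{z,w\}$, and exactly one of them satisfies $o$. If $W$ already has an $(r\wedge\neg o)$-world, only $z$ is new.

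\paragraph{From a counterframe to an $m$-arrow.}
Let $U$ be a counterframe. Give it a valuation that falsifies $\gamma$ somewhere and makes $r$ and $o$ false everywhere. Add an $(r\wedge\neg o)$-world $w$ with $u$-arrows to all of $U$. The result $\M$ is a model of $\T$. In any admissible model containing these worlds, $\alpha$ is true at $w$, whatever the $m_i$-arrows are.

For contraction, add $s$- and $m$-loops at $w$, and all $m_i$-loops at the worlds of $U$. This makes $\theta$ true at $w$. No proper subset of these arrows makes $\theta$ true anywhere, because $w$ is the only $r$-world and $\alpha$ stays true at it. For revision, add moreover an $o$-world $z$, with $g$-arrows from every world to $z$ and from $z$ to $w$. Again the new world and each new arrow are needed. In both tasks we have a minimal change that is admissible and has an $m$-arrow. This suffices for Theorem~\ref{AllMinimal}.

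For Theorem~\ref{Protected}, the selection must pick some change of $\M$ that is minimal among the admissible ones. Its worlds are those of $\M$, together with one $o$-world in the case of revision. So $\theta$ must hold at $w$. As $\alpha$ holds there, $w$ has an $m$-arrow.

\paragraph{From an $m$-arrow to a counterframe.}
Let $\M\models\T$, and let $\M'$ be a minimal change, in either sense, with an $m$-arrow. Choose a world $w$ where $\theta$ is true. In the case of revision, choose it among the $g$-successors of the unique $o$-world.

Given $\bar X=(X_0,\ldots,X_n)$ with $X_i\subseteq W'$, form $\M'[\bar X]$ by removing all $m$-arrows and, for each $i$, all $m_i$-arrows that start outside $X_i$. All these arrows were added, and at least one is removed. So $\M'[\bar X]\prec_{\M}\M'$, and $\M'[\bar X]$ is admissible if $\M'$ is. If $\theta$ were still true at $w$, this model would solve the same task. Hence $\theta$ is false there, which forces
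\[
\alpha\text{ is true at }w\text{ in }\M'[\bar X],\quad\text{for every }\bar X .
\]
Take all $X_i=W'$. Since $m$ does not occur in $\alpha$, it follows that $\alpha$ is true at $w$ in $\M'$. Let $U$ be the set of $u$-successors of $w$. By $\theta$, every world of $U$ has an $m_i$-arrow in $\M'$ for every $i$. So whenever $X_i\subseteq U$, the formula $\poss{m_i}\top$ defines exactly $X_i$ in $\M'[\bar X]$.

With $X_0=U$, the third conjunct of $\alpha$ shows that $U$ is closed under $b$-arrows. With arbitrary $X_1,\ldots,X_n\subseteq U$, the second shows that the frame on $U$ validates $\delta$. The first shows that this frame is nonempty and does not validate $\gamma$. \qed

\section{Proof of Lemma~\ref{Lean}}\label{ProofLean}

\emph{A model of $\sigma$ is a preferred $\sigma$-change of $\M$ if and only if it is $d$-minimal and lean.}

\medskip

Let $d<k\leq\omega$. In a given model the $k$-type of a world determines its $d$-type, which we call its \emph{projection}. Triples $(x,a,t)$ are projected in their last component. We use two facts.
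\begin{enumerate}
\item[(P1)] Every element of $\New_d$ is the projection of an element of $\New_k$, and likewise for $\Tgt$. Indeed, if no kept $a$-successor of $x$ has the $d$-type of the $a$-successor $y$, then none has its $k$-type.
\item[(P2)] In a lean model, projection is a bijection from $\New_k$ onto $\New_d$ and from $\Tgt_k$ onto $\Tgt_d$. Indeed, every element of $\New_k$ comes from an added arrow. So the two maps are well defined by (L1), injective by (L2), and onto by (P1).
\end{enumerate}
Two models with the same $d$-profile have the same $\Tgt_d$. By Lemma~\ref{SameTypes} they also have the same $d$-types, so projection means the same in both.

\medskip

\noindent($\Leftarrow$): Let $\M'$ be $d$-minimal and lean. Suppose $\M''\models\sigma$ and $\M''\lhd_{\M}\M'$. By $d$-minimality the $d$-profiles agree, so the first difference is at a level $k>d$. There the entry of $\M''$ is a proper subset of that of $\M'$. By (P2) for $\M'$, its projection misses an element of $\Tgt_d$ or of $\New_d$, as the case may be. This contradicts (P1) for $\M''$.

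\medskip

\noindent($\Rightarrow$): Let $\M'$ be preferred. It is clearly $d$-minimal. Put $K=R\cap R'$. For each $t\in\Tgt_d(\M')$ choose an arrow $(x,a,y_t)\in R'$ with $\tp_d(y_t)=t$ and $(x,a,t)\in\New_d(\M')$. Define $\M''=\tuple{W',R''}$ by
\[
R''=K\cup\{(x,a,y_t):(x,a,t)\in\New_d(\M')\}.
\]
With types computed in $\M'$ we have $[R'']_d=[R']_d$. By Lemma~\ref{Transfer}(a) with $\Gamma=\Sigma_d$, the two models have the same $d$-types. Hence they have the same $(d+1)$-types, and $\M''\models\sigma$.

Since $K\subseteq R''$, we have $R\setminus R''\subseteq R\setminus R'$. Equality holds because $\M'$ is preferred. So the kept arrows of $\M''$ are exactly $K$. The entries of levels up to $d$ are determined by $[R']_d$ and $[K]_d$, so the two models have the same $d$-profile. By construction $\M''$ is lean. It remains to show that $\M''=\M'$.

Suppose not. The profiles first differ at a level $k>d$, and by Lemma~\ref{SameTypes} the $k$-types agree. There are two cases.
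\begin{itemize}
\item The first difference is at $\Tgt_k$. We have $\Tgt_k(\M'')=\{\tp_k(y_t):t\in\Tgt_d\}$. By the choice of the $y_t$, this set is included in $\Tgt_k(\M')$.
\item The first difference is at $\New_k$, so the sets $\Tgt_k$ agree. An element of $\New_k(\M'')$ has the form $(x,a,\tp_k(y_t))$ with $(x,a,t)\in\New_d$. By (P1) there is $(x,a,t')\in\New_k(\M')$ such that $t'$ projects to $t$. Then $t'\in\Tgt_k(\M')=\Tgt_k(\M'')$, and (P2) for $\M''$ gives $t'=\tp_k(y_t)$. Hence $\New_k(\M'')\subseteq\New_k(\M')$.
\end{itemize}
In both cases $\M''\lhd_{\M}\M'$, a contradiction. \qed

\section{Proof of Lemma~\ref{Merging}}\label{ProofMerging}

\emph{If $\M'$ is a preferred $\sigma$-change of $\M$ and $f$ satisfies (F1) and (F2), then $f(\M')$ is a preferred $\sigma$-change of $f(\M)$.}

\medskip

Write $\N=f(\M)=\tuple{V,S}$ and $\N'=f(\M')=\tuple{V',S'}$. The range of $f$ is $V\cup V'$. By (F1), $W=f^{-1}(V)$ and $W'=f^{-1}(V')$. By Lemma~\ref{Lean}, $\M'$ is $d$-minimal and lean, and it suffices to prove the same of $\N'$ relative to $\N$.

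\paragraph{Step 1: types are preserved.}
By (F2) and Lemma~\ref{Transfer}(b), $x$ in $\M'$ and $f(x)$ in $\N'$ have the same $(d+1)$-type. In particular $\N'\models\sigma$. Using (F2) again, for $Q\in\{R',K\}$, $x\in W'$ and $j\leq d$ we get
\begin{equation}\label{Rows}
(x,a,t)\in[Q]_j\text{ in }\M'\iff(f(x),a,t)\in[f(Q)]_j\text{ in }\N' .
\end{equation}

\paragraph{Step 2: kept, deleted and added arrows stay apart.}
The pullback $f^{-1}(\N')$ is a model of $\sigma$ with worlds $W'$, and its arrows include $R'$. Since $\M'$ is preferred, the pullback contains no arrow of $R\setminus R'$. Therefore
\begin{equation}\label{Reflect}
\text{for }e\in R:\qquad e\in R'\iff f(e)\in S' .
\end{equation}
It follows that $S\cap S'=f(K)$. So the kept arrows of $\N'$ are $f(K)$, and every added arrow of $\N'$ is the image of an added arrow of $\M'$. Together with~\eqref{Rows}, this gives, for $x\in W'$ and $j\leq d$,
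\begin{equation}\label{NewImage}
(x,a,t)\in\New_j(\M')\iff(f(x),a,t)\in\New_j(\N') .
\end{equation}

\paragraph{Step 3: $\N'$ is lean.}
An added arrow of $\N'$ is the image of an added arrow $(x,a,y)$ of $\M'$. By (L1) for $\M'$, Step~1 and~\eqref{NewImage}, it satisfies (L1). Suppose two added arrows of $\N'$ have targets of the same $d$-type. Then so do the added arrows of $\M'$ from which they come. By (L2) for $\M'$ those targets coincide, and hence so do their images.

\paragraph{Step 4: $\N'$ is $d$-minimal.}
Suppose $\N''=\tuple{V'',S''}$ is a model of $\sigma$ with a smaller $d$-profile than $\N'$, relative to $\N$. Then $V\sd V''\subseteq V\sd V'$, so $V''\subseteq V\cup V'$. Hence $\M''=f^{-1}(\N'')$ is defined, and it satisfies $\sigma$ by Lemma~\ref{Transfer}(c). We show that $\M''\lhd_{\M}\M'$, which is a contradiction.

\smallskip

(i) \emph{Worlds.} We have
\[
W\sd W''=f^{-1}(V\sd V''),\qquad W\sd W'=f^{-1}(V\sd V').
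\]
If $V\sd V''\subsetneq V\sd V'$, then $W\sd W''\subsetneq W\sd W'$ and we are done. So assume $V''=V'$, and hence $W''=W'$.

\smallskip

(ii) \emph{Deleted arrows.} By the definition of pullback and by~\eqref{Reflect},
\[
R\setminus R''=R\cap f^{-1}(S\setminus S''),\qquad R\setminus R'=R\cap f^{-1}(S\setminus S').
\]
Since $f$ maps $R$ onto $S$, a proper inclusion $S\setminus S''\subsetneq S\setminus S'$ gives $R\setminus R''\subsetneq R\setminus R'$, and we are done. So assume $S\setminus S''=S\setminus S'$. Then $\N'$ and $\N''$ both keep exactly $f(K)$, and $\M'$ and $\M''$ both keep exactly $K$.

\smallskip

(iii) \emph{New successors.} The profiles of $\N''$ and $\N'$ now first differ at a level $k\leq d$. Let $j\leq k$ and $x\in W'$. By Lemma~\ref{SameTypes}, $j$-types agree in $\N'$ and $\N''$. By Step~1 and Lemma~\ref{Transfer}(c), the $j$-types of $x$ in $\M'$ and $\M''$, and those of $f(x)$ in $\N'$ and $\N''$, are therefore all equal.

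Consequently~\eqref{Rows} for $Q=K$ remains true with $\M''$ and $\N''$ in place of $\M'$ and $\N'$. Moreover, $f$ maps the $a$-successors of $x$ in $\M''$ onto those of $f(x)$ in $\N''$. Hence
\begin{equation}\label{NewPullback}
(x,a,t)\in\New_j(\M'')\iff(f(x),a,t)\in\New_j(\N'') .
\end{equation}
Recall that $f$ maps $W'$ onto $V'$. By~\eqref{NewImage} and~\eqref{NewPullback}, for $j\leq k$ the sets $\New_j$ of $\M'$ and $\M''$ are the full preimages of those of $\N'$ and $\N''$, and the sets $\Tgt_j$ are equal to those of $\N'$ and $\N''$. Thus the profiles of $\M''$ and $\M'$ first differ at the same position as those of $\N''$ and $\N'$, with a proper inclusion in the same direction. Therefore $\M''\lhd_{\M}\M'$. \qed

\end{document}
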